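# An Exact Criterion for Oscillation in Well-Mixed Populations of Coordinators and Anticoordinators under Persistent Activation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A *coordinator* adopts an action that is common enough, and an *anticoordinator* adopts it while it is rare enough. If all agents are of one kind, asynchronous best responses reach an equilibrium from every initial state and under every *persistent* activation sequence, that is, one in which nobody stops revising. We determine exactly which finite well-mixed populations of both kinds, with arbitrary thresholds, have this property. Every oscillation can be replaced by one of at least the same amplitude that repeats four sweeps: anticoordinators join, coordinators join, the anticoordinators leave, and the coordinators leave. As a result, a population of $n$ agents admits an oscillation if and only if two integers satisfy three explicit inequalities, which can be tested in $O(n^2)$ operations. Otherwise, every trajectory equilibrates within $(n+1)^{12}$ rounds, although it may contain $2^{\Omega(\sqrt n)}$ switches. For independent random thresholds, consider an interior fixed point of the mean dynamics at which both kinds have positive continuous densities. We show that $O(\log n)$ deviations from an equilibrium near it can start an oscillation of linear amplitude if the densities sum to more than one, and cannot if they sum to less than one. We also determine when the range of a synchronous limit cycle is reproduced asynchronously.

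## I. Introduction

Collective choices often fail to settle. A style is introduced by people who wish to stand out, copied by people who wish to fit in, and then dropped by both. Markets with innovators and followers behave similarly. Threshold models describe the two motives by *coordinators* and *anticoordinators* [1], [2]. When only one kind is present and the agents revise one at a time, the population equilibrates in whatever order they revise, provided that all keep doing so [2]. This guarantee matters because the order of revisions is rarely known to the modeler. When both kinds are present, the guarantee holds for some populations and fails for others. Which are they, and what does the failure look like?

The known guarantees for one kind come from potential functions and related acyclicity arguments [2]–[5]. For mixed populations, the equilibria of the well-mixed game are characterized in [6], and sufficient conditions for equilibria to exist and be reachable on networks are given in [7], [8]. Synchronous updates are studied in [9]. Ramazi and Roohi [10] ask whether well-mixed populations of both kinds oscillate and what the oscillations have in common. They construct a family of positively invariant sets, analyze their stability, and leave open the relationship with synchronous updates. Invariant sets in the presence of imitators are studied in [11]. In [12], fluctuations under uniformly random activation are shown to vanish as the population grows with fixed type proportions. To our knowledge, no necessary and sufficient condition is known for a mixed population to equilibrate under every persistent activation sequence. Knowing the equilibria and the minimal invariant sets does not settle the matter, because a trajectory can oscillate forever without entering any of them.

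We give such a condition for the model of [10], with no restriction on the thresholds. The starting point is a device of that paper, which builds invariant sets by activating the anticoordinators and then the coordinators in the order of their thresholds, and then does so in the reverse order. First, we prove that these four sweeps, applied to suitably chosen agents, reproduce the range of *every* oscillation (Theorem 1). Second, we obtain the criterion, the largest possible amplitude, and a polynomial bound on the number of rounds when no oscillation exists (Theorem 2). Third, we characterize the populations that admit a potential function, and show that it may need superpolynomially many values (Theorem 3). Fourth, we find a stability threshold for large random populations (Theorem 4). Fifth, we relate synchronous limit cycles to asynchronous oscillations (Theorem 5). The results describe what is possible under persistent activation, rather than what is typical under random activation.

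## II. Model

Each of $n\ge2$ agents plays $\mathtt A$ or $\mathtt B$. The *state* $\mathbf x$ is the list of their strategies. Let $A^a$ and $A^c$ be the numbers of $\mathtt A$-playing anticoordinators and coordinators, and call $A=A^a+A^c$ the *level*.

Every agent has a real *temper* $\tau$. At each time $t\in\mathbb Z_{\ge0}$, one agent is active. As in [10], an active coordinator chooses $\mathtt A$ if and only if at least $\tau$ other agents play $\mathtt A$, and an active anticoordinator chooses $\mathtt A$ if and only if at most $\tau$ other agents do.

Define the *pivot* of a coordinator as $p=\lceil\tau\rceil$, and that of an anticoordinator as $p=\lfloor\tau\rfloor+1$. An agent who is active at level $A$ then switches exactly in the following cases:

$$
\begin{array}{l|cc}
 & \mathtt B\to\mathtt A & \mathtt A\to\mathtt B\\ \hline
\text{anticoordinator} & A<p & A>p\\
\text{coordinator} & A\ge p & A\le p
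\end{array}
\tag{1}
$$

An agent who would not switch is *satisfied*. This depends only on her own strategy and the level. An *equilibrium* is a state where everybody is satisfied.

An activation sequence is *persistent* if every agent is active infinitely often. It divides time into consecutive *rounds*, each of which ends as soon as every agent has been active in it. An *oscillation* is a trajectory under a persistent sequence that never reaches an equilibrium. Its *amplitude* is $\limsup A-\liminf A$, and the agents who switch infinitely often are *wandering*.

A *segment* is a finite piece of a trajectory, including its first and last states. It is a *cycle* if these states coincide and somebody switches in between. The *rectangle* of a segment is

$$
[\min A^a,\max A^a]\times[\min A^c,\max A^c].
$$

We denote its anticoordinating and coordinating side lengths by $s$ and $r$, and its *corner levels* by

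$$
L=\min A^a+\min A^c,\qquad U=\max A^a+\max A^c .
$$

Thus $U-L=s+r$. The level stays in $[L,U]$, but need not reach either end. The rectangle of an oscillation is defined in the same way with $\liminf$ and $\limsup$. Intervals of levels and pivots always consist of integers.

## III. Example and intuition

**Example 1.** Consider the 42 agents of [10, Example 1]. With exponents denoting multiplicities, their pivots are

$$
\underbrace{8^{(3)},\,9,\,10^{(3)},\,19^{(4)}}_{\text{anticoordinating}},\qquad
\underbrace{5^{(3)},\,10^{(2)},\,14^{(10)},\,19,\,25^{(15)}}_{\text{coordinating}}.
$$

Three minimal invariant sets are reported in [10]: one with levels 7 to 12, one with levels 18 to 20, and an equilibrium at level 31. Now let everybody start with $\mathtt B$, and activate agents as follows.

| Sweep | Kind | Pivots in order of activation | Level |
|---|---|---|---|
| 1 | anticoordinators | $8^{(3)},9,10^{(3)},19^{(4)}$ | $0\to11$ |
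| 2 | coordinators | $5^{(3)},10^{(2)},14^{(9)},25^{(11)}$ | $11\to36$ |
| 3 | anticoordinators | sweep 1 reversed | $36\to25$ |
| 4 | coordinators | sweep 2 reversed | $25\to0$ |

By (1), every listed agent switches. The six remaining coordinators are satisfied at level 0, so they can be activated there without effect. Repeating this gives an oscillation between levels 0 and 36, which passes the levels of all three sets and enters none of them.

The example works because the pivots are spread out well enough. The anticoordinators' pivots stay ahead of the level that they move, and the coordinators' pivots are reached by the time their turns come. A general oscillation may interleave the two kinds and reverse direction many times, so one might expect it to manage with a less favorable distribution of pivots. We show that it cannot.

## IV. Oscillation and equilibration

Subsection A introduces the four sweeps. Subsection B states the main results, which are proved in Subsection C. Subsection D treats potential functions.

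### A. Four-sweep activation sequences

Fix integers $0\le L<U\le n$, and define

$$
\begin{aligned}
\mathcal F_{\mathtt A}(L,U)&=\{\text{coordinators with }p\le L\}\cup\{\text{anticoordinators with }p>U\},\\
\mathcal F_{\mathtt B}(L,U)&=\{\text{coordinators with }p\ge U\}\cup\{\text{anticoordinators with }p<L\}.
\end{aligned}
$$

We say that these agents are *forced* to play $\mathtt A$ and $\mathtt B$, respectively. The two sets are disjoint, and they can only shrink when $[L,U]$ grows.

**Lemma 1.** *An agent playing $\mathtt B$ (resp. $\mathtt A$) is satisfied at some level in $[L,U]$ if and only if she is not forced to play $\mathtt A$ (resp. $\mathtt B$). In a segment whose levels lie in $[L,U]$, a forced agent adopts her forced strategy when active and never abandons it.*

*Proof.* The first statement is read from (1). It implies that an active forced agent who plays the other strategy switches. For a member of $\mathcal F_{\mathtt A}$ to switch to $\mathtt B$, the level must exceed $U$ before the switch if she is an anticoordinator, and must be below $L$ after it if she is a coordinator. The case of $\mathcal F_{\mathtt B}$ is symmetric. ∎

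**Definition 1.** A *$k$-ladder* in $[L,U]$ is a list of $k$ distinct agents of one kind whose pivots satisfy

$$
L+g\le p_g\le U-k+g-1,\qquad g=1,\dots,k. \tag{2}
$$

Consider an $s$-ladder of anticoordinators and an $r$-ladder of coordinators with $s+r=U-L$. The *four sweeps* activate the anticoordinators in the order $1,\dots,s$, the coordinators in the order $1,\dots,r$, the anticoordinators in the order $s,\dots,1$, and the coordinators in the order $r,\dots,1$.

**Lemma 2.** *Start from a state of level $L$ where the agents of both ladders play $\mathtt B$. Then the four sweeps produce a cycle in which the level rises to $U$ and returns to $L$. If all forced agents play their forced strategies, the cycle extends to an oscillation under a periodic activation sequence.*

*Proof.* We check by induction that every active agent switches. Anticoordinator $g$ is active first at level $L+g-1<p_g$, and later at level $U-s+g>p_g$. Coordinator $g$ is active first at level $U-r+g-1\ge p_g$, and later at level $L+g\le p_g$. By (1), each switches to $\mathtt A$ and later back to $\mathtt B$.

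Under the additional assumption, Lemma 1 gives every other agent a level in $[L,U]$ where she is satisfied. Activate her at that level once per period. ∎

We call these *four-sweep cycles* and *four-sweep oscillations*. In them, $(A^a,A^c)$ runs along the boundary of the rectangle.

### B. Identifying oscillations

For a set $\mathcal S$ of agents of one kind, let $N_{\mathcal S}(i,j]$ be the number of its members with $i<p\le j$. Define its *capacity* by

$$
\kappa_{\mathcal S}(L,U)=\min_{L\le i\le j\le U-1}\Big\{(i-L)+N_{\mathcal S}(i,j]+(U-1-j)\Big\}. \tag{3}
$$

The choices $i=j$ and $(i,j)=(L,U-1)$ show that the capacity is at most $U-L-1$ and at most $N_{\mathcal S}(L,U-1]$. We write $\kappa^a$ and $\kappa^c$ for the capacities of all anticoordinators and all coordinators.

**Lemma 3.** *The set $\mathcal S$ contains a $k$-ladder in $[L,U]$ if and only if $k\le\kappa_{\mathcal S}(L,U)$.*

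*Proof.* Both statements hold for $k=0$, and both fail for $k\ge U-L$. Otherwise, let $W_g$ be the nonempty interval in (2). By Hall's theorem [13], a ladder exists if and only if the union of any family of these intervals contains at least as many pivots, counted with multiplicity, as the family has members.

Any such union splits into disjoint pieces of the form $W_g\cup W_{g+1}\cup\dots\cup W_{g'}$, so it suffices to test consecutive families. Such a piece equals $(i,j]$ with $i=L+g-1$ and $j=U-k+g'-1$, and

$$
g'-g+1=k-(i-L)-(U-1-j).
$$

Hall's condition therefore says that the expression in (3) is at least $k$ whenever $(i-L)+(U-1-j)<k$. For the other pairs $(i,j)$, this is automatic. ∎

Let $\Psi$ be the set of integer pairs $0\le L<U\le n$ that satisfy

$$
\kappa^a(L,U)+\kappa^c(L,U)\ge U-L, \tag{4}
$$

$$
|\mathcal F_{\mathtt A}(L,U)|\le L,\qquad |\mathcal F_{\mathtt B}(L,U)|\le n-U. \tag{5}
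$$

The next two theorems are our main results.

**Theorem 1.** *For every oscillation, there is a four-sweep oscillation with the same rectangle in which each non-wandering agent of the original oscillation always plays her limiting strategy.*

**Theorem 2.** *The following statements are equivalent.*

1. *The population admits an oscillation.*
2. *Some trajectory is not at an equilibrium after $(n+1)^{12}$ rounds.*
3. *$\Psi\neq\emptyset$.*

*When they hold, the largest amplitude of an oscillation is $\max_{(L,U)\in\Psi}(U-L)$. Given the pivots, $\Psi$ can be computed in $O(n^2)$ arithmetic operations.*

### C. Proving the theorems

The main step is to bound the sides of a rectangle by the expression in (3). The bound is in the spirit of the conditions $(\mathfrak L)$ and $(\mathfrak R)$ of [10], but it applies to both kinds and requires no invariant set.

**Lemma 4.** *Consider a segment with corner levels $L<U$, one of the two kinds, and integers $L\le i\le j\le U-1$. Let $X$, $Y$, and $Z$ count the $\mathtt A$-players of that kind with $p\le i$, $i<p\le j$, and $p>j$, respectively. Put $D=X+Y+Z$, and let $\mathcal S$ be the set of agents of that kind who switch in the segment. If each of $X$ and $Z$ has the same value at the two ends of the segment, then*

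$$
\max D-\min D\le(i-L)+N_{\mathcal S}(i,j]+(U-1-j). \tag{6}
$$

*For coordinators, this remains true if several agents may be active at once.*

*Proof.* The other kind has $A-D$ agents playing $\mathtt A$. Hence, throughout the segment,

$$
L-\min D\le A-D\le U-\max D. \tag{7}
$$

First, we find a time $t'$ such that

$$
X(t')=\max X,\qquad D(t')\le\min D+(i-L). \tag{8}
$$

If $X$ is constant, take a time when $D$ is smallest. Otherwise, since $X$ has equal values at the two ends, some step raises $X$ to its maximum and some step lowers it from its maximum. For anticoordinators, let $t'$ be the time just after such a rise. The agent who switched was active at a level below her pivot, so $A(t')\le i$. For coordinators, let $t'$ be the time just before such a fall. An agent with $p\le i$ is about to switch to $\mathtt B$, so again $A(t')\le i$. In both cases, (7) yields (8).

Next, we find a time $t''$ such that

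$$
Z(t'')=\min Z,\qquad D(t'')\ge\max D-(U-1-j). \tag{9}
$$

If $Z$ is constant, take a time when $D$ is largest. Otherwise, for anticoordinators take the time just after $Z$ falls to its minimum, and for coordinators take the time just before $Z$ rises from its minimum. In both cases, (1) gives $A(t'')\ge j+1$, and (7) yields (9).

Since $X(t'')\le X(t')$ and $Z(t'')\le Z(t')$,

$$
D(t'')-D(t')\le Y(t'')-Y(t')\le N_{\mathcal S}(i,j].
$$

Together with (8) and (9), this proves (6). For coordinators, we used only the level before a step, so simultaneous switches do not affect the argument. ∎

**Lemma 5.** *For every cycle, there is a four-sweep cycle with the same rectangle in which the agents who do not switch in the original cycle keep their strategies.*

*Proof.* In a cycle, Lemma 4 applies to all $i$ and $j$. So the set $\mathcal S$ of switching anticoordinators has capacity at least $s$, and by Lemma 3 it contains an $s$-ladder.

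Let $f$ be the number of $\mathtt A$-playing anticoordinators outside $\mathcal S$. Then $f\le\min A^a$ and $\min A^a+s\le f+|\mathcal S|$. We may therefore assign $\mathtt A$ to exactly $\min A^a-f$ members of $\mathcal S$ outside the ladder, and $\mathtt B$ to the rest of $\mathcal S$.

Do the same for the coordinators. The resulting state lies at the lower corner of the rectangle, and both ladders play $\mathtt B$. Lemma 2 completes the proof. ∎

*Proof of Theorem 1.* After some time, the oscillation visits only states that it visits infinitely often. Choose a later cycle that visits all these states and activates every agent. It has the same rectangle as the oscillation, and its switching agents are the wandering ones.

By Lemma 1, the forced agents play their forced strategies at the end of the cycle. They therefore do so at its start, and hence throughout. The four-sweep cycle of Lemma 5 preserves these strategies, so Lemma 2 extends it to an oscillation. ∎

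A trajectory may run for very long before it repeats a state. To obtain the polynomial bound, we show that it is enough for twelve integers to repeat.

**Lemma 6.** *If each of the first $(n+1)^{12}$ rounds of a trajectory contains a switch, then $\Psi\ne\emptyset$.*

*Proof.* For one kind, let $\varphi(i)$ be $i$ minus the number of its agents with $p\le i$. The expression in (3) for that kind equals

$$
(U-L-1)-\big(\varphi(j)-\varphi(i)\big).
$$

Its minimum is thus attained by a pair $i\le j$ with the largest *rise* $\varphi(j)-\varphi(i)$. For each interval $G$ and each kind, fix four *marks* in $G$, not necessarily distinct: a minimizer of $\varphi$ on $G$, a maximizer, and the two members of a pair with the largest rise in $G$. At any state, let $H(i)$ be the number of $\mathtt A$-players of that kind with $p\le i$.

Consider a round with lowest level $L_0$ and highest level $U_0>L_0$, and put $G=[L_0,U_0-1]$. Its *signature* consists of $L_0$, $U_0$, and ten values at the end of the round: $A^a$, $A^c$, and $H$ at the four marks of $G$ for each kind.

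The signature also determines $H(i)$ at the end of the round for every $i\notin G$. Indeed, by Lemma 1, all agents forced by $[L_0,U_0]$ then play their forced strategies. If $i<L_0$, all agents with $p\le i$ are forced. If $i\ge U_0$, all agents with $p>i$ are forced, and $H(i)$ follows by subtraction from $A^a$ or $A^c$.

There are fewer than $(n+1)^{12}$ signatures, so two rounds have the same one. Consider the segment from the end of the earlier round to the end of the later one, with corner levels $L,U$ and sides $s,r$. It contains the later round, so $L\le L_0<U_0\le U$.

The agents forced by $[L,U]$ are also forced by $[L_0,U_0]$. They play their forced strategies at the start of the segment and, by Lemma 1, throughout it. Counting the two kinds separately gives $|\mathcal F_{\mathtt A}(L,U)|\le\min A^a+\min A^c=L$, and likewise $|\mathcal F_{\mathtt B}(L,U)|\le n-U$. This is (5).

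For (4), fix a kind and a pair $i\le j$ with the largest rise in $[L,U-1]$. If both members lie in $G$, replace them by the marked pair. If only $i$ does, replace it by the marked minimizer. If only $j$ does, replace it by the marked maximizer. Each replacement preserves $i\le j$ and does not decrease the rise.

Now each of $i$ and $j$ is a mark or lies outside $G$. Hence $X=H(i)$ and $Z=D-H(j)$ have the same values at the two ends of the segment. Lemma 4 applies to this minimizing pair, and gives $s\le\kappa^a(L,U)$ for one kind and $r\le\kappa^c(L,U)$ for the other. Adding the two proves (4). ∎

*Proof of Theorem 2.* Statement 1 implies Statement 2. A round without a switch takes place at an equilibrium, so Statement 2 implies Statement 3 by Lemma 6.

Let $(L,U)\in\Psi$. By (4) and Lemma 3, there are ladders of lengths $s=\kappa^a(L,U)$ and $r=U-L-s$. Their pivots lie strictly between $L$ and $U$, so their agents are not forced. By (5), the other $n-(U-L)$ agents can be divided into $L$ players of $\mathtt A$ and $n-U$ players of $\mathtt B$ so that all forced strategies are respected. Lemma 2 gives an oscillation of amplitude $U-L$, proving Statement 1.

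Conversely, the corner levels of any oscillation belong to $\Psi$. Indeed, the four-sweep oscillation of Theorem 1 gives (4) by Lemma 3. It gives (5) because it visits levels $L$ and $U$ while the forced agents play their forced strategies. This proves the formula for the amplitude.

Finally, fix $L$ and increase $U$ one step at a time. Using cumulative counts of the pivots, we can update the minimum of $\varphi$, its largest rise, and the sizes of the forced sets in $O(1)$ operations per step. ∎

### D. Potential functions and the number of switches

Call a real function of the state a *potential* if it increases strictly at every switch. For non-integer tempers, this is the generalized ordinal potential of [3]. As the state space is finite, a potential exists if and only if there is no cycle.

For a single kind, there is a familiar quadratic potential. The sum of the $\mathtt A$-players' pivots minus $A^2/2$ increases by at least $1/2$ when an anticoordinator switches, and decreases by at least $1/2$ when a coordinator does. With tempers in $[0,n-1]$, this allows only $O(n^2)$ switches. Mixed populations are different.

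**Theorem 3.** *A population admits a potential if and only if no pair $0\le L<U\le n$ satisfies (4). For every $m\ge1$, there is such a population of $n=4(m+1)^2+2m$ agents that has a trajectory with at least $2^m-1$ switches. Each of its potentials therefore takes at least $2^m$ values.*

*Proof.* A cycle implies (4) by Lemmas 5 and 3. Conversely, given (4), choose two ladders of total length $U-L$, assign $\mathtt A$ to any $L$ other agents and $\mathtt B$ to the rest, and apply Lemma 2.

For the construction, put $q_0=2(m+1)^2$ and $q_k=q_{k-1}+2k+1$ for $k=1,\dots,m$. For $k=0,\dots,m$, *group $k$* consists of $4(m+1)$ anticoordinators with pivot $q_k$. The $2k$ integers strictly between $q_{k-1}$ and $q_k$ form *gap $k$*. For each $k\ge1$, there are two coordinators, with pivots $q_k-2$ and $q_k-1$.

*There is no cycle.* Fix $L<U$, and let $\nu$ coordinators have their pivots strictly between $L$ and $U$. Then $\kappa^c\le\nu$. We claim that some $\nu$ consecutive integers strictly between $L$ and $U$ contain no anticoordinator's pivot.

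If the $\nu$ pivots lie in a single gap, they are such integers themselves. Otherwise, let the largest lie in gap $k$, so that $L<q_{k-1}$. This pivot equals $q_{k-1}+\nu'$, where $\nu'\in\{2k-1,2k\}$ is its rank among all the coordinators' pivots. Since $\nu'\ge\nu$, the claim follows. By (3), $\kappa^a\le U-L-1-\nu$, and (4) fails.

*There is a long trajectory.* Let $\beta_1,\dots,\beta_m\in\{0,1\}$ and $\beta_0=\beta_{m+1}=0$. Say that a state *encodes* $\beta$ if all coordinators play $\mathtt B$ and each group $g$ has $2(m+1)+\beta_{g+1}-\beta_g$ players of $\mathtt A$. Its level is $q_0$. If $\beta\ne0$, let $k$ be the least index with $\beta_k=1$, and make the following switches, all permitted by (1).

1. For $g=1,\dots,k$, raise the level from $q_{g-1}$ to $q_g$ using group $g$. If $g<k$, then repeat the following $2(k-g-1)$ times: switch an agent of group $g-1$ to $\mathtt B$, and an agent of group $g$ to $\mathtt A$.
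2. Switch the $2k$ coordinators of gaps $1,\dots,k$ to $\mathtt A$, and then $2k$ agents of group $k$ to $\mathtt B$.
3. For $g=k,\dots,1$, lower the level from $q_g$ to $q_{g-1}$ using group $g-1$.
4. Switch the $2k$ coordinators to $\mathtt B$, and then $2k$ agents of group 0 to $\mathtt A$.

Group $g\le k$ makes $e_g$ switches to $\mathtt A$ and $e_{g+1}$ switches to $\mathtt B$, where

$$
e_0=e_{k+1}=2k,\qquad e_1=\dots=e_{k-1}=2k-1,\qquad e_k=2k+1 .
$$

These numbers are at most $2m+1$, and every group starts with at least $2m+1$ players of each strategy. So the required agents are always available.

The final state encodes $\beta'$, where $\beta'_g=\beta_g+2k-e_g$ for $g\le k+1$ and the other entries are unchanged. Thus bit $k$ becomes 0 and bits $1,\dots,k-1$ become 1, which decreases the binary number $\beta_m\cdots\beta_1$ by one. Starting from all ones, this can be done $2^m-1$ times. ∎

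This is consistent with Theorem 2, because a single round may contain many switches.

## V. Revisiting Example 1

The two non-singleton invariant sets of [10] and the oscillation of Section III correspond to the following members of $\Psi$.

| $(L,U)$ | $\kappa^a$ | $\kappa^c$ | Forced to $\mathtt A$ | Forced to $\mathtt B$ |
|---|---|---|---|---|
| $(7,12)$ | 3 | 2 | 7 | 26 |
| $(18,20)$ | 1 | 1 | 15 | 22 |
| $(0,36)$ | 11 | 25 | 0 | 0 |

The last one is extremal. In any four-sweep cycle, $s\le11$ because there are eleven anticoordinators. By (2), the last coordinator of the ladder has a pivot of at least $L+r$, so $L+r\le25$. Hence $U\le36$. By Theorem 1, no oscillation of this population exceeds level 36 infinitely often.

## VI. Stability analysis

The stability notion of [10] concerns the deviation of a single agent. We ask how many deviations from an equilibrium are needed to start a large oscillation.

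Draw the agents independently. Each has a kind and a threshold $\theta\in[0,1]$, and her temper is $(n-1)\theta$. The joint law has densities $f^a$ and $f^c$ for the two kinds, with $\int_0^1(f^a+f^c)=1$. The limiting fraction of agents who prefer $\mathtt A$ when a fraction $y$ plays it is

$$
F(y)=\int_0^y f^c+\int_y^1 f^a .
$$

Let $z\in(0,1)$ be a fixed point of $F$ at which both densities are continuous, with $\alpha=f^a(z)>0$ and $\gamma=f^c(z)>0$. Since $F'(z)=\gamma-\alpha$, this point is stable for the mean dynamics $\dot y=F(y)-y$ if $\gamma-\alpha<1$. It is stable for the synchronous map $y\mapsto F(y)$ if $|\gamma-\alpha|<1$. Under arbitrary persistent activation, it is the sum of the densities that matters.

**Theorem 4.** *Suppose $\alpha+\gamma\ne1$. There are constants $\varepsilon,K>0$ such that, with probability tending to one as $n\to\infty$, the following holds for every equilibrium $\mathbf x^*$ whose level $A^*$ satisfies $|A^*-zn|\le\varepsilon n$.*

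1. *If $\alpha+\gamma<1$, then from every state that differs from $\mathbf x^*$ in at most $\varepsilon n$ agents, and under every persistent activation sequence, eventually $|A(t)-A^*|\le K\log n$.*
2. *If $\alpha+\gamma>1$, then an oscillation of amplitude at least $\varepsilon n$ starts from some state that differs from $\mathbf x^*$ in at most $K\log n$ agents.*

*If $\alpha+\gamma>1$, an oscillation of amplitude at least $\varepsilon n$ exists with probability tending to one, whether or not there is such an equilibrium.*

*Proof.* We work on the event of Lemma 7 in the Appendix, with its $\delta$ and $h=O(\log n)$, for a value of $\eta$ chosen below. Throughout, $n$ is large. By (1), at $\mathbf x^*$ the anticoordinators with $p>A^*$ and the coordinators with $p<A^*$ play $\mathtt A$. The anticoordinators with $p<A^*$ and the coordinators with $p>A^*$ play $\mathtt B$. No coordinator has pivot $A^*$.

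*Case 1: $\alpha+\gamma<1$.* Choose $\eta$ with $\sigma=\alpha+\gamma+2\eta<1$, and choose $\varepsilon<(1-\sigma)\delta/2$. Let $0\le w\le\delta n/2$ be an integer.

Consider an agent who plays $\mathtt B$ at $\mathbf x^*$. She chooses $\mathtt B$ at every level within $w$ of $A^*$, unless she is an anticoordinator with pivot in $[A^*-w,A^*]$ or a coordinator with pivot in $[A^*,A^*+w]$. There are at most $\sigma(w+1)+2h$ such exceptions. The same bound holds for the agents who play $\mathtt A$ at $\mathbf x^*$.

Take $w=\lfloor\delta n/2\rfloor$. If all levels so far are within $w$ of $A^*$, then the next is within $\varepsilon n+\sigma(w+1)+2h\le w$. By induction, all levels are within $w$ of $A^*$.

Now take $w=\limsup|A(t)-A^*|$. By persistence, all agents other than the exceptions eventually play as at $\mathbf x^*$. Hence $w\le\sigma(w+1)+2h$, which gives $w=O(\log n)$.

*Case 2: $\alpha+\gamma>1$.* Choose $0<\alpha'<\min\{\alpha,1\}$ and $0<\gamma'<\min\{\gamma,1\}$ with $\sigma=\alpha'+\gamma'>1$. Take $\eta<\min\{\alpha-\alpha',\gamma-\gamma'\}$ and $\varepsilon=\delta/3$.

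Put $L=\lfloor(z-\varepsilon)n\rfloor$ and $U=\lceil(z+\varepsilon)n\rceil$. By (3),

$$
\kappa^a\ge\alpha'(U-L-1)-h,\qquad \kappa^c\ge\gamma'(U-L-1)-h,
$$

so (4) holds. By the law of large numbers, $|\mathcal F_{\mathtt A}|/n$ tends in probability to

$$
F(z)-\int_{z-\varepsilon}^zf^c-\int_z^{z+\varepsilon}f^a\le z-\sigma\varepsilon<z-\varepsilon .
$$

Similarly, the limit of $|\mathcal F_{\mathtt B}|/n$ is less than $1-z-\varepsilon$. So $(L,U)\in\Psi$ with probability tending to one, and Theorem 2 proves the last assertion.

It remains to start an oscillation near $\mathbf x^*$. Divide the integers on either side of $A^*$ into blocks of length $\ell=O(\log n)$. Choose $\ell$ so large that every block in the range of Lemma 7 contains the pivots of at least $\alpha'\ell+1$ anticoordinators and $\gamma'\ell+1$ coordinators. Block by block, select distinct anticoordinators $a_g$ and coordinators $c_g$, for $g=\pm1,\pm2,\dots$, with

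$$
|p(a_g)-A^*-g/\alpha'|\le\ell,\qquad |p(c_g)-A^*-g/\gamma'|\le\ell, \tag{10}
$$

and with pivots above $A^*$ for $g>0$ and below $A^*$ for $g<0$. Only blocks within $\varepsilon n+O(\log n)$ of $A^*$ will be needed.

For an integer $w\ge0$, put $s_w=\lfloor\alpha'w/\sigma\rfloor$ and $r_w=w-s_w$. Both are nondecreasing in $w$. Obtain $\mathbf x^-(w)$ from $\mathbf x^*$ by changing $a_1,\dots,a_{s_w}$ and $c_{-1},\dots,c_{-r_w}$ to $\mathtt B$. Obtain $\mathbf x^+(w)$ from $\mathbf x^*$ by changing $a_{-1},\dots,a_{-s_w}$ and $c_1,\dots,c_{r_w}$ to $\mathtt A$. These states have levels $A^*-w$ and $A^*+w$.

Let $w'\in\{w,w+1\}$. From $\mathbf x^-(w)$, activate $a_{-s_{w'}},\dots,a_{s_w}$ and then $c_{-r_w},\dots,c_{r_{w'}}$, in increasing order of the indices. If all of them switch, we reach $\mathbf x^+(w')$. The level rises by one per switch, while within each sweep the bounds on the pivots in (10) rise by at least one. It therefore suffices to check the first anticoordinator and the last coordinator against these bounds:

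$$
s_{w'}/\alpha'+\ell<w,\qquad r_{w'}/\gamma'+\ell\le w'-1 .
$$

Both hold if $(w+1)/\sigma+1/\gamma'+\ell+1\le w$. As $\sigma>1$, this is true for all $w\ge w_0$, where $w_0=O(\log n)$. Negating the indices gives, under the same inequalities, a path from $\mathbf x^+(w)$ to $\mathbf x^-(w')$.

Start from $\mathbf x^-(w_0)$. Increase $w$ by one in each swing until $w=\lceil\varepsilon n\rceil$, and keep it fixed afterwards. Every agent who is used once is used infinitely often. The other agents play as at $\mathbf x^*$, so they can be activated without effect whenever the level passes $A^*$. The activation sequence is then persistent. ∎

Uniform thresholds lie exactly on the boundary $\alpha+\gamma=1$. There, Theorem 1 gives the probability that the entire population can oscillate.

**Corollary 1.** *Let each agent independently be an anticoordinator with probability $\alpha\in(0,1)$, and have an independent uniform threshold. The probability that some oscillation visits both the all-$\mathtt A$ and all-$\mathtt B$ states infinitely often tends to $\big(e\,\alpha(1-\alpha)\big)^2$.*

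*Proof.* By Theorem 1 and Lemma 2, the event occurs if and only if all anticoordinators form a ladder in $[0,n]$, and so do all coordinators. Condition on the number $s$ of anticoordinators, for which $s/n\to\alpha$ in probability. The pivots of both kinds are independent and uniform on $[1,n-1]$.

The anticoordinators form a ladder exactly when their sorted pivots satisfy $g\le p_{(g)}\le n-s+g-1$ for all $g$. By the parking-function formula [14], exactly $(n-s)n^{s-1}$ sequences satisfy the upper bounds. Their probability thus tends to $(1-\alpha)e^{\alpha}$. By symmetry, the same holds for the lower bounds.

The two events say that, for every $k$, at most $k$ pivots lie among the last, respectively first, $k$ integers. By Chernoff's bound, a violation with $k>k_0$ has probability exponentially small in $k_0$, uniformly for large $n$. The counts at the first and last $k_0$ integers converge to independent Poisson variables. Hence the two events are asymptotically independent.

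Given $s$, the coordinators are independent of the anticoordinators, and the same argument applies to them. The limit is $\big((1-\alpha)e^{\alpha}\big)^2\big(\alpha e^{1-\alpha}\big)^2$. ∎

For equal shares of the two kinds, this probability is $e^2/16\approx0.46$.

## VII. Synchronous updates

Now let all agents apply (1) simultaneously, as under the exact best-response map of [10]. The levels on a synchronous limit cycle generally differ from those of the asynchronous oscillations. The two can nevertheless be compared through their rectangles.

**Theorem 5.** *Consider a synchronous limit cycle whose level is not constant, with corner levels $L,U$ and sides $s,r$. An asynchronous oscillation with the same rectangle exists if and only if $s\le\kappa^a(L,U)$. This always holds if no two anticoordinators share a pivot.*

*Proof.* Necessity follows from Theorem 1 and Lemma 3. For sufficiency, Lemma 4 gives $r\le\kappa^c(L,U)$, so both ladders exist. By Lemma 2, it remains to assign strategies to the other agents so that $(A^a,A^c)$ is the lower corner of the rectangle and the forced strategies are respected. This is possible if, for each kind and each strategy, the agents forced to play it are no more numerous than the fewest agents of that kind who play it on the cycle.

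Forced agents with pivots outside $[L,U]$ play their forced strategies throughout the cycle. Consider the coordinators with pivot $L$. Some step starts at a level above $L$, and after it they all play $\mathtt A$. As they follow the same rule, they agree with each other throughout the cycle. If they always play $\mathtt A$, the required bound holds. Otherwise, they switch to $\mathtt B$ together, which by (1) happens at level $L$. Just before that step, $A^c$ is at its minimum and all coordinators in $\mathcal F_{\mathtt A}$ play $\mathtt A$, so the bound holds again. The coordinators with pivot $U$ are treated symmetrically.

Finally, at least $s$ anticoordinators switch in both directions on the cycle, and by (1) their pivots lie strictly between $L$ and $U$. If the pivots are distinct, at most $i-L$ of them lie in $(L,i]$, and at most $U-1-j$ lie in $(j,U-1]$. Every expression in (3) is then at least $s$. ∎

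Two synchronous cycles of Example 1 are reported in [10]. The one with levels $\{9,10,12\}$ has rectangle $[4,7]\times[3,5]$. Here $s=3=\kappa^a(7,12)$, so the rectangle is reproduced asynchronously. Its corner levels, 7 and 12, are the extreme levels of the first invariant set. The cycle with levels $\{16,19,20\}$ has rectangle $[0,4]\times[15,16]$. Here $s=4>1=\kappa^a(15,20)$, so the rectangle is not reproduced. That cycle relies on four anticoordinators with a common pivot switching together.

## VIII. Conclusion

For a finite well-mixed population of coordinators and anticoordinators, conditions (4) and (5) decide between two possibilities. Either every trajectory equilibrates within polynomially many rounds, or some initial state and some periodic activation sequence produce a four-sweep oscillation. These simple oscillations attain the rectangle of every other one. The criterion thus identifies the well-mixed populations for which equilibration can be guaranteed without knowing the initial state or the order of revisions.

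The exponent 12 comes from a counting argument, and we do not claim that it is optimal. Finding the best exponent, deciding whether an oscillation can start from a prescribed state, and extending the criterion to structured populations are left open.

## Appendix

The setting is that of Section VI.

**Lemma 7.** *For every $\eta>0$, there are $\delta,K_0>0$ such that $f^a$ and $f^c$ are within $\eta$ of $\alpha$ and $\gamma$ on $[z-\delta,z+\delta]\subset(0,1)$, and the following holds with probability tending to one. Every interval $I\subseteq[(z-\delta)n,(z+\delta)n]$ contains the pivots of $\alpha|I|$ anticoordinators and $\gamma|I|$ coordinators, each up to an error of $\eta|I|+h$, where $h=K_0\log n$.*

*Proof.* Choose $\delta$ so that the densities are within $\eta/3$ of $\alpha$ and $\gamma$ on $[z-2\delta,z+2\delta]\subset(0,1)$. Each pivot corresponds to an interval of thresholds of length $1/(n-1)$. For large $n$, each count is therefore binomial with mean within $\eta|I|/2$ of the stated value.

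By Bernstein's inequality, a count differs from its mean by more than $\eta|I|/2+h$ with probability at most $2e^{-ch}$, where $c>0$ depends only on $\alpha$, $\gamma$, and $\eta$. Take $K_0=3/c$, and sum over the two kinds and the at most $n^2$ intervals. ∎
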